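# On Dimension-Free Transfer with Localized Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized discrepancy explains why a classifier can be transferred from a high-dimensional source to a low-dimensional target. Its known generalization bounds still require as many source labels as there are ambient dimensions. We remove this dependence for halfspaces through the origin, under every centered log-concave source. If the target spans $k$ dimensions and the ideal joint error is small, then $\tilde O(k^2/r^4)$ source labels give target error at most twice the localized discrepancy at level $r$, plus $O(r)$. The source marginal is unknown, and the ambient dimension affects only the number of unlabeled source points. We prove that such points are indispensable. We also certify the target error with a number of labels independent of the dimension. The proofs rest on a new inequality for log-concave measures, which derives concentration of linear functions from concentration of an $\ell_1$ norm.

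## 1 Introduction

Unsupervised domain adaptation uses labels from a source distribution $P$ to predict on a target distribution $Q$. The classical theory bounds the target error by a discrepancy taken over the whole hypothesis space (Ben-David et al., 2010; Mansour et al., 2009). Zhang, Long, Wang and Jordan (2020) keep only the hypotheses with source error at most $r$. The resulting localized discrepancy can be small even when the domains are mutually singular. Their Example 4.4 transfers a linear classifier from the uniform distribution on a square to a segment inside it.

The high-dimensional form of this example is a basic use of transfer: a broad source is available, and the target involves few of its directions. The existing guarantees do not benefit from the narrowness of the target. They first learn the source, and then convert source error into target error. In $\mathbb R^d$ the first step costs $\Omega(d)$ labels under a log-concave source, even if the marginal is known (Balcan and Long, 2013).

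We ask whether the localized bound can be reached without learning the source. For a known Gaussian source it can, because $\mathbb E[yx]$ is parallel to the true normal vector and each of its coordinates is easy to estimate. This argument already fails on the square. On a general convex body, the effect of one coordinate on the label can be masked by its dependence on the others.

We prove that the answer is positive for every centered log-concave source. Our contributions are the following.

- **Dimension-free transfer.** We give one learner that, from $\tilde O(r^{-4})$ source labels, predicts correctly with high probability at any given point where the localized hypothesis space is unanimous. For a $k$-dimensional target, $\tilde O(k^2/r^4)$ labels give a localized discrepancy bound. Neither count depends on $d$, even logarithmically.
- **The role of unlabeled source data.** Our learner uses a number of unlabeled source points linear in $d$. With no such points, $d$ labels are necessary, however much unlabeled target data is available.
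- **Dimension-free certificates.** A variant of the learner reports an upper bound on its own target error. Its numbers of source labels and target points are both independent of $d$.

Section 2 fixes notation, and Section 3 relates localized discrepancy to disagreement regions. Section 4 examines which resources and assumptions are needed. Section 5 states the generalization bounds and the geometry behind them, and Section 6 treats certification. All proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal X=\mathbb R^d$ with $d\ge2$, and let the labels be $\pm1$. The hypothesis space is
$$\mathcal H=\{h_w:x\mapsto\operatorname{sign}(w\cdot x)\mid w\neq0\},\qquad \operatorname{sign}(0)=1.$$
For a distribution $D$ on labeled points, $D_X$ is its marginal and $\mathrm{err}_D(h)=D(h(x)\ne y)$. We fix an ideal joint hypothesis $h^*=h_{w^*}$ and put $\lambda=\mathrm{err}_P(h^*)+\mathrm{err}_Q(h^*)$. Our results hold for any choice of $h^*\in\mathcal H$.

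Unless stated otherwise, **$P_X$ has a log-concave density with mean zero**. Its covariance $\Sigma$ is arbitrary. We assume no smoothness or symmetry, and the learner knows neither $P_X$ nor $\Sigma$. Uniform distributions on centered convex bodies are included. The target $Q$ is arbitrary.

The learner receives $n$ labeled and $n'$ unlabeled source points, all independent. In Section 6 it also receives an unlabeled target sample $Q_m$ of size $m$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides logarithms of $k$ and of the accuracy parameters, but never of $d$.

## 3 Localized Disagreement Regions

**Definition 1 (Localization).** Following Zhang et al. (2020), let
$$\mathcal H_r=\{h\in\mathcal H:\mathrm{err}_P(h)\le r\},\qquad
\mathrm{disc}_{\mathcal H_r}(P,Q)=\sup_{h,h'\in\mathcal H_r}\big(Q(h\ne h')-P(h\ne h')\big).$$
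The *localized disagreement region* is
$$\mathrm{DIS}_r=\{x:h(x)\ne h'(x)\text{ for some }h,h'\in\mathcal H_r\}.$$

Such regions are standard in active learning (Hanneke, 2014). Clearly $\mathrm{disc}_{\mathcal H_r}(P,Q)\le Q(\mathrm{DIS}_r)$. For low-dimensional targets there is a converse.

**Proposition 2 (Regions, Margins and Discrepancy).** Let $r\in(0,1/2]$.

(a) If $\lambda\le r$, then every $x\in\mathrm{DIS}_r$ satisfies
$$|w^*\cdot x|\le Cr\,|\Sigma^{1/2}w^*|\,|\Sigma^{-1/2}x|.$$

(b) Suppose $Q_X$ is supported on a linear subspace of dimension $k$. Let $r'=cr/\sqrt k$ and assume $\lambda\le r'$. Then
$$Q(\mathrm{DIS}_{r'})\le2\,\mathrm{disc}_{\mathcal H_r}(P,Q)+r.$$

**Remark.** By (a), a target point of constant normalized margin lies outside $\mathrm{DIS}_r$ for a constant $r$. A typical source point has normalized margin of order $d^{-1/2}$. Classical margin bounds need a margin on the training distribution, so they do not remove the dimension here.

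## 4 Comparison between Settings

In all the examples of this section, $\lambda=0$ and the target is a single point. Proofs for Examples 4–6 are in Appendix E.

### 4.1 What the Learner Must Know

**Example 3 (Averaging on the Square).** Let $P_X$ be uniform on $[-1,1]^2$ and $w^*=(2,1)$. Direct integration gives $\mathbb E[yx]=(11,4)/24$. The point $(-3,7)/10$ has label $+1$ and negative inner product with this vector. So averaging and least squares both misclassify it, even with infinitely many labels.

**Example 4 (No Unlabeled Source Data).** Let $x=(z,\beta\cdot z+\xi)$, where $(z,\xi)$ is standard Gaussian and $\beta\in\mathbb R^{d-1}$ is unknown. Let $y=\sigma\operatorname{sign}(\xi)$ for an unknown sign $\sigma$. The target point is $e_d$, with label $\sigma$. Then $Q(\mathrm{DIS}_r)=\mathrm{disc}_{\mathcal H_r}(P,Q)=0$ for all $r<1/2$. Yet if $n+n'<d$, every learner has worst-case expected target error at least $1/2$, even when it knows $Q_X$.

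Thus the dependence on $d$ in the bounds of Zhang et al. cannot be removed in their protocol, where $n'=0$.

### 4.2 Limits of Dimension-Free Transfer

**Example 5 (Dependence on the Level).** Let $P_X$ be the standard Gaussian, known to the learner. Let $r\le1/8$ and $n\le c/r^2$. For all large $d$, every learner has expected target error at least $1/3$ on some instance with $Q(\mathrm{DIS}_r)=0$.

**Example 6 (Two Log-Concave Components).** Let $z\in\mathbb R^{d-1}$ have independent centered standard exponential coordinates, and let $x=\pm(z,1)$ with a uniform sign. This source has mean zero and identity covariance. There is a constant $r>0$ such that, for fixed $n$, the minimax expected error over instances with $Q(\mathrm{DIS}_r)=0$ is at least $1/2-o(1)$ as $d\to\infty$. This holds even if the source marginal is known.

Example 6 shows that log-concavity cannot be weakened to a mixture of two log-concave laws. The example is equivalent to using affine halfspaces in $z$, so an unknown intercept cannot be allowed in general either.

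## 5 Dimension-Free Generalization Bounds

### 5.1 Generalization Bound with Localized Discrepancy

The learner shuffles all $M=n+n'$ source points into a pool $U=(x_1,\dots,x_M)$. It knows the labels at a uniformly random set of $n$ positions. For a candidate labeling $\mathbf y\in\{\pm1\}^M$, let $\tilde{\mathcal H}_t(\mathbf y)$ be the set of hypotheses that disagree with $\mathbf y$ on at most a fraction $t$ of the pool.

**Definition 7 (Localized Test).** Fix $0<\eta\le r/6$. For $x\in\mathcal X$ and $\sigma=\pm1$, let
$$\mathcal Y_\sigma(x)=\big\{\mathbf y:\ \tilde{\mathcal H}_\eta(\mathbf y)\ne\emptyset,\ \text{ and } h(x)=\sigma\text{ for all }h\in\tilde{\mathcal H}_{r/2}(\mathbf y)\big\}.$$
Given two disjoint sets of labelings, a *test* sees $n$ uniformly random distinct positions with their labels and names one of the sets. A *minimax test* is a deterministic test with the least worst-case error probability. The prediction $\hat h(x)$ is the sign returned by a minimax test between $\mathcal Y_+(x)$ and $\mathcal Y_-(x)$, with ties broken by a fixed rule.

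This is a finite procedure. It needs no description of the source density.

**Theorem 8 (Dimension-Free Generalization Bound).** Let $r,\epsilon,\delta\in(0,1/2]$ and $\eta=cr^2/\log^5(2/r)$. Suppose that
$$\lambda\le\frac\eta2,\qquad n\ge\frac{C}{\eta^2}\log\frac1{\epsilon\delta},\qquad n+n'\ge\frac{C\,(d+\log(1/\delta))}{\eta^4}.\tag{1}$$
Then for every centered log-concave source and every target, with probability at least $1-\delta$,
$$\mathrm{err}_Q(\hat h)\le Q(\mathrm{DIS}_r)+\lambda+\epsilon.$$

Running the learner at level $r'=cr/\sqrt k$ with $\epsilon=r$, and applying Proposition 2(b), gives the following.

**Corollary 9 (Low-Dimensional Targets).** Suppose $Q_X$ is supported on a $k$-dimensional subspace and $\lambda\le cr^2/(k\log^5(2k/r))$. With
$$n=\tilde O\big(k^2r^{-4}\log(1/\delta)\big),\qquad n'=\tilde O\big((d+\log(1/\delta))\,k^4r^{-8}\big),$$
we have, with probability at least $1-\delta$,
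$$\mathrm{err}_Q(\hat h)\le2\,\mathrm{disc}_{\mathcal H_r}(P,Q)+\lambda+2r.$$

For instance, let the source be uniform on $[-1,1]^d$ and the target uniform on $[-1,1]^k\times\{0\}$, both labeled by $h_{w^*}$. Suppose the first $k$ coordinates carry a constant fraction of $|w^*|$. Proposition 2(a) gives $Q(\mathrm{DIS}_r)=O(r\sqrt k)$. Hence $\tilde O(k^2/\epsilon^4)$ labels yield target error $\epsilon$ in every dimension.

**Remark (Scope).** By Example 4, the linear dependence of $n+n'$ on $d$ is optimal. We do not determine the optimal power of $1/r$ in the number of labels; Example 5 and Theorem 8 place it between $2$ and $4$. Our condition on $\lambda$ is stronger than the condition $\lambda<r$ of Zhang et al. The learner is not computationally efficient.

### 5.2 Separation between Ensembles of Halfspaces

To analyze the test, we place a prior on the normal vector $W$. With $n\ll d$ labels, the posterior can remain spread over a set of constant diameter. What does become small is the posterior covariance between $W$ and a fresh label.

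The vector $\mathbb E_W[Wh_W(x)]$ is the gradient of the convex function $\mathbb E_W|W\cdot x|$. A small covariance therefore makes this function nearly constant on slices orthogonal to the posterior mean. We show that this is possible only if $W$ has small variance in every direction of such a slice. The key is the following inequality.

**Lemma 10 (Reflection Inequality).** Let $X$ have a log-concave density. Let $\xi_0,\dots,\xi_N$ be affine functions, with $|\xi_i|\le1$ on the support for $i\ge1$. For weights $a_i\ge0$, put $\Psi=\xi_0+\sum_{i\ge1}a_i|\xi_i|$. Suppose $\mathbb E|\Psi-\mathbb E\Psi|\le s$, where $s>0$. Then for all $t_i\in[-1,1]$,
$$\mathbb E\Big|\sum_{i\ge1}a_it_i\big(\xi_i\,\mathbb E|\xi_i|-|\xi_i|\,\mathbb E\xi_i\big)\Big|\le34s+26\sum_{i\ge1}a_it_i^2.$$

When the $\xi_i$ have mean zero, the sum on the left is linear in them. Combining the lemma with isoperimetry gives a statement that does not involve $d$.

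**Theorem 11 (Gradient Bound).** Let $X$ be log-concave with mean zero and identity covariance. Let $W$ be an independent random unit vector with finite support. Let $e,v$ be orthonormal, let $\Pi$ be the projection onto $e^\perp$, and let $z_0\in\mathbb R^d$. For every integer $N\ge3$,
$$\mathbb E(W\cdot v)^2\le C\log^5N\,\Big(\mathbb E_X\big|\Pi\big(\mathbb E_W[Wh_W(X)]-z_0\big)\big|+N^{-1/2}\Big).$$

For finitely supported distributions $\rho_+,\rho_-$ on the unit sphere, write
$$\bar w_\pm=\mathbb E_{\rho_\pm}W,\qquad \bar h_\pm(x)=\mathbb E_{\rho_\pm}h_W(x),\qquad K_\pm(x)=\mathbb E_{\rho_\pm}[(W-\bar w_\pm)h_W(x)],$$
and define
$$\mathrm{sep}_P(\rho_+,\rho_-)=\mathbb E_{P}\big[\,|\bar h_+-\bar h_-|+|K_+|+|K_-|\,\big].$$
This measures how much one label reveals about which ensemble was used, or about the vector drawn from it.

**Proposition 12 (Separation).** Let $\Sigma=I$, let $v$ be a unit vector, and let $\gamma\in(0,1]$. Suppose $W\cdot v\ge\gamma$ under $\rho_+$.

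(a) If $W\cdot v\le-\gamma$ under $\rho_-$, then $\mathrm{sep}_P(\rho_+,\rho_-)\ge c\gamma^2/\log^5(2/\gamma)$.

(b) If $W\cdot v\le0$ under $\rho_-$, then $\mathrm{sep}_P(\rho_+,\rho_-)\ge c\gamma^4/\log^{26}(2/\gamma)$.

Part (a) yields Theorem 8. Part (b) is used next.

## 6 Certified Transfer with Localized Discrepancies

A discrepancy bound is most useful when it can be evaluated from data. With $n\ll d$ labels, the empirical localized space is far too large for this purpose. We can instead test whether a given point belongs to the disagreement region.

**Definition 13 (Certifying Test).** Let $\mathcal Z_\sigma(x)$ be the set of labelings $\mathbf y$ for which some $h\in\tilde{\mathcal H}_\eta(\mathbf y)$ has $h(x)=-\sigma$. Let $T_\sigma$ be a minimax test between $\mathcal Y_\sigma(x)$ and $\mathcal Z_\sigma(x)$. If exactly one $T_\sigma$ names $\mathcal Y_\sigma(x)$, set $\check h(x)=\sigma$. Otherwise $\check h$ abstains. Let $A$ be the abstention region.

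**Theorem 14 (Dimension-Free Certificate).** Let $r,\epsilon,\delta\in(0,1/2]$ and $\eta=cr^4/\log^{26}(2/r)$. Assume (1), and let $m\ge C\epsilon^{-2}\log(1/\delta)$. Count abstentions as errors. With probability at least $1-\delta$,
$$\mathrm{err}_Q(\check h)\le Q_m(A)+\lambda+\epsilon$$
and
$$\mathrm{disc}_{\mathcal H_{\eta/2}}(P,Q)-\epsilon\ \le\ Q_m(A)\ \le\ Q(\mathrm{DIS}_r)+\epsilon.$$

For a $k$-dimensional target, Proposition 2(b) bounds the last expression by a localized discrepancy as well. The observable $Q_m(A)$ is then bracketed by the discrepancies at two polynomially related levels.

## 7 Related Work

**Theory for domain adaptation.** The closest work is Zhang et al. (2020), whose definition and example we take up. Transfer exponents and moduli of transfer (Hanneke and Kpotufe, 2019, 2024) also convert a source guarantee into a target guarantee. For halfspaces, their bounds contain the VC dimension. Chandrasekaran et al. (2024) test localized discrepancy efficiently, using polynomially many samples in $d$. Kalavasis et al. (2024) prove transfer inequalities for polynomials, and Stavropoulos (2026) bounds target error through multiaccuracy. These results concern the target error of a predictor fitted to the source. Our learner has too few labels to fit the source.

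**Functionals of linear models.** Averaging estimates the direction of a halfspace under Gaussian designs (Brillinger, 1982; Plan and Vershynin, 2013). Average derivative estimators (Härdle and Stoker, 1989) extend this to designs with a well-behaved score function. A uniform distribution on a convex body has no such score. Kong and Valiant (2018) estimate the achievable accuracy of a linear model from $o(d)$ samples. We know of no earlier dimension-free label bound for general log-concave sources, even with a known marginal.

**Techniques.** We use the isoperimetric bound of Klartag (2023) and Maurey's sampling argument (Pisier, 1981). The posterior argument in Appendix D is a version of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Lemma 10 draws on two earlier ideas. Maurey (1991) derives exponential moment bounds from the Prékopa–Leindler inequality. Barthe and Klartag (2020) control odd functions by decomposing a measure into even, strongly log-concave pieces.

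## 8 Conclusion

For halfspaces through the center of a log-concave source, the number of labels needed to reach a localized discrepancy bound is governed by the dimension of the target. The cost of the ambient dimension is unavoidable, but it can be paid entirely in unlabeled source points. The optimal power of $1/r$ and the existence of an efficient learner remain open.

## Appendix A. Standard Facts and Proof of Proposition 2

An invertible linear change of coordinates preserves the hypothesis space, all errors, and both learners. In Appendices A–D we therefore take $\Sigma=I$ and normalize $|w|=1$. We use three published facts.

**(F1)** (Prékopa, 1973.) Suppose measurable $F_+,F_-,F_0\ge0$ on a Euclidean space satisfy $F_+(z)F_-(z')\le F_0(\frac{z+z'}2)^2$ for all $z,z'$. Then $\int F_+\int F_-\le(\int F_0)^2$. Also, marginals of log-concave functions are log-concave.

**(F2)** (Lovász and Vempala, 2007; Klivans et al., 2009.) There is an absolute $c_0\in(0,1)$ with the following property. A log-concave density on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance is at least $c_0$ on $\{|x|\le c_0\}$, and at most $C\exp(-c_0|x|)$ everywhere.

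**(F3)** (Klartag, 2023, in functional form.) For a log-concave density on $\mathbb R^j$ with covariance $\Sigma'$ and a Lipschitz function $F$,
$$\mathbb E|F-\mathbb EF|\le C\sqrt{\|\Sigma'\|\log(j+1)}\ \mathbb E|\nabla F|.$$

Integrating (F2) over a planar double wedge gives, for unit vectors $w,w'$,
$$c|w-w'|\le P(h_w\ne h_{w'})\le C|w-w'|.\tag{2}$$

**Proof of Proposition 2.** (a) Some $h_w\in\mathcal H_r$ differs from $h^*$ at $x$. Since $P(h_w\ne h^*)\le2r$, (2) gives $|w-w^*|\le Cr$. Thus $|w^*\cdot x|\le|(w-w^*)\cdot x|\le Cr|x|$.

(b) Let $g$ be uniform on the unit sphere of the target subspace. Let $h_\pm$ have normal vectors $w^*\pm c_1rg$. For a small constant $c_1$, (2) gives $P(h_\pm\ne h^*)\le r/4$. Hence $h_\pm\in\mathcal H_r$ and
$$Q(h_+\ne h_-)\le\mathrm{disc}_{\mathcal H_r}(P,Q)+r/2.$$
Take $x\in\mathrm{DIS}_{r'}$ in the subspace; necessarily $x\neq0$. By (a), $h_+(x)\ne h_-(x)$ unless $c_1r|g\cdot x|\le Cr'|x|$. That event has probability at most $C\sqrt k\,r'/r\le1/2$. Averaging over $g$ proves the claim. ∎

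## Appendix B. Proof of Lemma 10

**Step 1: a scalar inequality.** Fix $b\in[-1,1]$. For $|\zeta|\le1$ define
$$\kappa(\zeta)=2-\max(|b|,|\zeta|),\qquad G(\zeta)=\operatorname{sign}(\zeta)\,(\zeta^2-b^2)_+ .$$
Then $\kappa$ is even and concave with values in $[1,2]$, while $G$ is odd and $|G|\le1$.

Let subscripts $0,1$ denote values at two points $\zeta_0,\zeta_1$. Let $\bar\kappa$ be the value of $\kappa$ at their midpoint. We claim that for $|t|\le1$,
$$(\kappa_0+tG_0)(\kappa_1-tG_1)\le(\bar\kappa+13t^2)^2.\tag{3}$$

Put $\omega=\operatorname{sign}(\zeta)(|\zeta|-|b|)_+$, so that $\kappa=2-|b|-|\omega|$ and $G=\omega(|\omega|+2|b|)$. Let $D=\bar\kappa^2-\kappa_0\kappa_1$. We first show that $D\ge(\omega_0-\omega_1)^2/4$.

If $\omega_0\omega_1\ge0$, concavity gives $D\ge(\kappa_0-\kappa_1)^2/4=(\omega_0-\omega_1)^2/4$.

If $\omega_0\omega_1<0$, the midpoint is $(\omega_0+\omega_1)/2$. Hence $\bar\kappa\ge\frac{\kappa_0+\kappa_1}2+\min(|\omega_0|,|\omega_1|)$, and
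$$D\ge\frac{(|\omega_0|-|\omega_1|)^2}4+2\min(|\omega_0|,|\omega_1|)\ge\frac{(|\omega_0|+|\omega_1|)^2}4.$$

As functions of $\omega$, $\kappa$ is $1$-Lipschitz and $G$ is $2$-Lipschitz. Therefore $|G_0\kappa_1-G_1\kappa_0|\le5|\omega_0-\omega_1|\le10\sqrt D$. The left side of (3) is at most
$$\bar\kappa^2-D+10|t|\sqrt D+t^2\le\bar\kappa^2+26t^2.$$
Since $\bar\kappa\ge1$, this proves (3).

**Step 2: reflection.** Let $p$ be the density of $X$, and let $X'$ be an independent copy. Primes denote evaluation at $X'$. Write $X=Y+Z$ and $X'=Y-Z$. Given $Y=y$, the density of $Z$ is proportional to $p_y(z)=p(y+z)p(y-z)$, which is even and log-concave.

For each $i\ge1$ we have $\xi_i(y\pm z)=b\pm\zeta$, with $b=\xi_i(y)$ and $\zeta$ linear in $z$. The functions of Step 1 become
$$\kappa^{(i)}=2-\frac{|\xi_i|+|\xi_i'|}2,\qquad G^{(i)}=\frac{\xi_i|\xi_i'|-|\xi_i|\xi_i'}2.$$

Fix any sequence of indices $i_1,\dots,i_j$, with repetitions allowed. Set
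$$F_\pm(z)=p_y(z)\prod_{l=1}^j\big(\kappa^{(i_l)}\pm t_{i_l}G^{(i_l)}\big),\qquad F_0(z)=p_y(z)\prod_{l=1}^j\big(\kappa^{(i_l)}+13t_{i_l}^2\big).$$
These functions are nonnegative. By (3) and the log-concavity of $p_y$, they satisfy the hypothesis of (F1). Moreover, $F_-(z)=F_+(-z)$. Hence $\int F_+\le\int F_0$.

Let $L>0$. Multiply this inequality by $\prod_l(2La_{i_l})/j!$, and sum over all sequences and all $j\ge0$. Then multiply by $\exp(-2L\xi_0(y))$ and integrate over $y$. With
$$\Gamma=\sum_ia_it_i(\xi_i|\xi_i'|-|\xi_i|\xi_i'),\qquad V=26\sum_ia_it_i^2,$$
we obtain
$$\mathbb E\exp\big(L(\Gamma-\Psi-\Psi')\big)\le\exp(LV)\,\big(\mathbb E\exp(-L\Psi)\big)^2.\tag{4}$$
Exchanging $X$ and $X'$ gives the same bound for $-\Gamma$.

**Step 3: the lower tail.** By adjusting $\xi_0$, assume $\mathbb E\Psi=0$. Since $\Psi$ is convex, (F1) shows that $t\mapsto\Pr(\Psi\le t)$ is log-concave. By Markov's inequality it is at most $1/4$ at $-4s$ and at least $3/4$ at $4s$. Consequently
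$$\Pr(\Psi\le-4s-8st)\le3^{-t}/4\qquad(t\ge0).$$
For $L=1/(16s)$, integration gives
$$\mathbb E\exp(-L\Psi)\le\exp(1/4)\Big(1+\frac1{4(\log9-1)}\Big)\le2.$$

By (4), $\mathbb E\exp(L(|\Gamma|-\Psi-\Psi'))\le8\exp(LV)$. Jensen's inequality now gives $\mathbb E|\Gamma|\le16s\log8+V\le34s+V$. The left side of the lemma equals $\mathbb E\,|\mathbb E[\Gamma\mid X]|$, which is at most $\mathbb E|\Gamma|$. ∎

## Appendix C. Proofs of Theorem 11 and Proposition 12

### C.1 Proof of Theorem 11

Put $\ell=\log N$. Let $\Delta$ be the expectation on the right side of the theorem, plus $2N^{-1/2}$.

**Step 1: reducing the dimension.** Draw independent copies $w_1,\dots,w_N$ of $W$, and put $u_i=\Pi w_i$. An average of $N$ independent copies of a vector of norm at most one deviates from its mean by at most $N^{-1/2}$ in expectation. We can therefore fix a draw for which
$$D(x)=\frac1N\sum_iu_ih_{w_i}(x)-\Pi z_0$$
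satisfies $\mathbb E|D(X)|\le\Delta$, and also
$$\mathbb E(W\cdot v)^2\le\frac1N\sum_i(u_i\cdot v)^2+2N^{-1/2}.$$
Project $X$ onto the span of $e,v,z_0,w_1,\dots,w_N$. From now on the dimension is at most $N+3$.

Indices with $|u_i|\le N^{-1/2}$ contribute at most $1/N$ to the last average. The others fall into $O(\ell)$ dyadic classes. So there is $\tau\in(0,1]$ such that, for $I=\{i:\tau/2<|u_i|\le\tau\}$, the top eigenvalue $\Lambda$ of $\frac1N\sum_{i\in I}u_iu_i^\top$ satisfies
$$\mathbb E(W\cdot v)^2\le C\ell\Lambda+3N^{-1/2}.$$
It suffices to prove $\Lambda\le C\ell^4\Delta$. Assume $\Lambda>0$, and let $z\perp e$ be a unit top eigenvector.

**Step 2: choosing a slice.** Let $\beta=c_1\tau/\sqrt\ell$. The constant $c_1\le c_0/2$ will be fixed in Step 4, and the constants appearing before that point do not depend on it. By (F2), there is $b\in[-\beta,\beta]$ with
$$\mathbb E\big[\,|D(X)|\ \big|\ e\cdot X=b\,\big]\le C\Delta/\beta.$$
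Let $\mu$ be the conditional law of $\Pi X$ on this slice. It is log-concave.

For a unit vector $g\perp e$, apply (F2) to $(e\cdot X,g\cdot X)$ and to $e\cdot X$. This shows that the density of $g\cdot x$ under $\mu$ is at least $c$ on $[-c_0/2,c_0/2]$, and at most $C\exp(-c_0|t|)$ at each $t$.

**Step 3: truncating and centering.** Let
$$\Omega=\{x\in e^\perp:|u_i\cdot x|\le R|u_i|\text{ for all }i\},$$
where $R$ is a sufficiently large constant times $\ell$. By Step 2 and a union bound,
$$\mu\big(\Omega\cap\{g\cdot x\ge c_0/4\}\big)\ge c\quad\text{for every unit }g\perp e.\tag{5}$$
Hence $\vartheta\mapsto\int_\Omega\log(1+\exp(\vartheta\cdot x))\,d\mu$ is coercive on $e^\perp$. Let $\vartheta$ be a minimizer, and define a probability measure
$$d\nu\ \propto\ \frac{\mathbf 1_\Omega(x)}{1+\exp(-\vartheta\cdot x)}\,d\mu.$$

This measure is log-concave. It has mean zero by the first-order condition for $\vartheta$. By (5), the normalizing constant is at least $c$, so $\nu\le C\mu$. Its one-dimensional marginals therefore have bounded densities and bounded variances. In particular,
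$$\mathbb E_\nu|g\cdot x+t|\ge c|g|\qquad(g\perp e,\ t\in\mathbb R),\tag{6}$$
and (F3) holds for $\nu$ with constant $C\sqrt\ell$.

**Step 4: applying the reflection inequality.** All expectations are now under $\nu$. Put
$$\xi_i(x)=w_i\cdot(be+x),\qquad B_i=R|u_i|+\beta,\qquad \Psi(x)=\frac1N\sum_{i=1}^N|\xi_i(x)|-z_0\cdot x.$$
Then $|\xi_i|\le B_i$ on $\Omega$. Within $e^\perp$, we have $\nabla\Psi(x)=D(be+x)$ almost everywhere. By (F3) and Step 2,
$$\mathbb E|\Psi-\mathbb E\Psi|\le s:=\frac{C\ell\Delta}{c_1\tau}.$$

For $i\in I$ we have $B_i\le C\ell\tau$ and $|\mathbb E\xi_i|\le\beta$, and (6) gives $\mathbb E|\xi_i|\ge c\tau$. So $q_i=\mathbb E\xi_i/\mathbb E|\xi_i|$ satisfies $|q_i|\le Cc_1/\sqrt\ell$.

Let $\theta=c_2/(\ell^3\tau)$ for a small constant $c_2$. Apply Lemma 10 to the functions $\xi_i/B_i$, with weights $a_i=B_i/N$ and
$$t_i=\mathbf 1_{i\in I}\ \theta\,(u_i\cdot z)\,B_i/\mathbb E|\xi_i|.$$
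This is allowed because $|t_i|\le C\theta\tau\ell\le1$. We obtain
$$\theta\,\mathbb E|F_1-F_2|\le34s+C\ell^3\tau\theta^2\Lambda,\tag{7}$$
where
$$F_1=\frac1N\sum_{i\in I}(u_i\cdot z)\,\xi_i,\qquad F_2=\frac1N\sum_{i\in I}(u_i\cdot z)\,q_i|\xi_i|.$$

The function $F_1$ equals $\Lambda\,z\cdot x$ plus a constant. By Cauchy–Schwarz, $|\nabla F_2|\le\Lambda\max_{i\in I}|q_i|$. Thus (F3) gives $\mathbb E|F_2-\mathbb EF_2|\le Cc_1\Lambda$. Together with (6),
$$\mathbb E|F_1-F_2|\ge(c-Cc_1)\Lambda.$$
Fix $c_1$ so that this is at least $c\Lambda/2$. Then fix $c_2$ so that the last term of (7) is at most $c\theta\Lambda/4$. We conclude that $\Lambda\le Cs/\theta\le C\ell^4\Delta$. ∎

### C.2 Proof of Proposition 12

Let $N=\lceil(C_1/\gamma)^{10}\rceil$, $\ell=\log N$, and $s=\mathrm{sep}_P(\rho_+,\rho_-)+N^{-1/2}$. We prove $\gamma^2\le C\ell^5s$ in case (a) and $\gamma^4\le C\ell^{26}s$ in case (b). For a large constant $C_1$, the term $N^{-1/2}$ can then be absorbed into the left side.

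Consider a mixture $\rho=\alpha\rho_++(1-\alpha)\rho_-$ with mean $\bar w$. The law of total covariance gives
$$\mathbb E_\rho[(W-\bar w)h_W]=\alpha K_++(1-\alpha)K_-+\alpha(1-\alpha)(\bar w_+-\bar w_-)(\bar h_+-\bar h_-).$$
Given a unit vector $z\perp\bar w$, choose a unit $e\perp z$ with $\bar w\in\mathbb Re$. Theorem 11 with $z_0=0$ yields
$$\mathbb E_\rho(W\cdot z)^2\le C\ell^5s.\tag{8}$$

**(a)** Choose $\alpha$ so that $\bar w\cdot v=0$, and take $z=v$. The left side of (8) is at least $\gamma^2$.

**(b)** Put $a=|\bar w_+|\ge\gamma$ and $b=|\bar w_-|$. We show that $\bar h_-$ is nearly constant when $s$ is small, and that $\bar h_+$ cannot be.

Suppose $b>0$, and let $g=\bar w_+/a-\bar w_-/b$. Then $|g|\ge g\cdot v\ge\gamma/a$. Take $\alpha=b/(a+b)$ and $z=g/|g|$, which is orthogonal to $\bar w$. By Jensen's inequality, the left side of (8) is at least $ab|g|^2/4$. Hence $b\le C\ell^5sa/\gamma^2$. This also holds if $b=0$.

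We have $\mathbb E_{\rho_-}[Wh_W]=K_-+\bar w_-\bar h_-$. Applying Theorem 11 in every direction gives
$$\|\mathbb E_{\rho_-}WW^\top\|\le C\ell^5(s+b)\le\Lambda:=C\ell^{10}sa/\gamma^2.$$
We may assume $\Lambda\ge N^{-1/2}$. Sampling as in Step 1 above gives $w_1,\dots,w_N$ with
$$\Big\|\frac1N\sum_iw_iw_i^\top\Big\|\le3\Lambda,\qquad \mathbb E\Big|\frac1N\sum_ih_{w_i}-\bar h_-\Big|\le2N^{-1/2}.$$

Let $F(x)$ be the average of the numbers $w_i\cdot x/t$, each clipped to $[-1,1]$. By (F2), $\Pr(|w_i\cdot X|\le t)\le Ct$. So $F$ is within $Ct$ of $\frac1N\sum_ih_{w_i}$ in $L_1$, and Cauchy–Schwarz gives $\mathbb E|\nabla F|\le C\sqrt{\Lambda/t}$. Apply (F3) on the span of the $w_i$, and choose $t=(\ell\Lambda)^{1/3}$. With $f_0=\mathbb EF$,
$$\mathbb E|\bar h_--f_0|\le C(\ell\Lambda)^{1/3}.$$

Finally,
$$\mathbb E_{\rho_+}[Wh_W]-f_0\bar w_+=K_++\bar w_+(\bar h_+-\bar h_-)+\bar w_+(\bar h_--f_0).$$
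Theorem 11 in direction $\bar w_+/a$, with $z_0=f_0\bar w_+$, gives $a^2\le C\ell^5\big(s+a(\ell\Lambda)^{1/3}\big)$. Thus either $a^2\le C\ell^5s$ or $a^2\gamma^2\le C\ell^{26}s$. Both imply $\gamma^4\le C\ell^{26}s$. ∎

## Appendix D. Proofs of Theorems 8 and 14

Write $\mathrm{sep}_U$ for the separation with $P_X$ replaced by the uniform distribution on the pool.

**Lemma 15 (Testing).** Let $\mathcal A_+,\mathcal A_-$ be disjoint sets of pool labelings, and let $\eta\in(0,1]$. Suppose each labeling $\mathbf y$ in them is assigned a unit vector $w(\mathbf y)$ whose halfspace disagrees with $\mathbf y$ on at most a fraction $\eta$ of the pool. Suppose also that $\mathrm{sep}_U(\rho_+,\rho_-)\ge13\eta$ for all $\rho_\pm$ supported on $w(\mathcal A_\pm)$. Then a minimax test has error at most $3\exp(-cn\eta^2)$.

*Proof.* The claim is trivial if one set is empty. Otherwise, first suppose that positions are sampled independently. Fix a prior on $\mathcal A_+\cup\mathcal A_-$, and define
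$$\Phi(\mathbf y)=\big(\mathbf 1_{\mathcal A_+},\ \mathbf 1_{\mathcal A_+}w(\mathbf y),\ \mathbf 1_{\mathcal A_-}w(\mathbf y)\big).$$
Its posterior means $\Phi_j$ after $j$ observations form a martingale. Hence $\sum_j\mathbb E|\Phi_{j+1}-\Phi_j|^2\le2$.

Let $\pi$ be the posterior at time $j$. Conditionally on the past and on the next position $i$, we have $\mathrm{Cov}_\pi(\Phi,y_i)=\mathbb E[(\Phi_{j+1}-\Phi_j)y_i]$. So for every $n_0$ there is $j<n_0$ at which
$$J(\pi):=\frac1M\sum_{i=1}^M|\mathrm{Cov}_\pi(\Phi,y_i)|\qquad\text{satisfies}\qquad\mathbb EJ(\pi)\le\sqrt{2/n_0}.$$

Suppose both masses $\pi_\pm=\pi(\mathcal A_\pm)$ are at least $1/8$. Let $\rho_\pm$ be the conditional laws of $w$ given $\mathcal A_\pm$. We have
$$\mathrm{Cov}_\pi(\mathbf 1_{\mathcal A_+},y_i)=\pi_+\pi_-\big(\mathbb E_\pi[y_i\mid\mathcal A_+]-\mathbb E_\pi[y_i\mid\mathcal A_-]\big),$$
$$\mathrm{Cov}_\pi(\mathbf 1_{\mathcal A_\pm}w,y_i)=\pi_\pm\mathrm{Cov}_\pi(w,y_i\mid\mathcal A_\pm)\pm\bar w_\pm\mathrm{Cov}_\pi(\mathbf 1_{\mathcal A_+},y_i).$$
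Thus the separation computed with $y_i$ in place of $h_w(x_i)$ is at most $(10+16+16)J(\pi)$. Restoring $h_w(x_i)$ changes each of its three terms by at most $4\eta$. Therefore $13\eta\le42J(\pi)+12\eta$, that is, $J(\pi)\ge\eta/42$.

For $n_0=\lceil C/\eta^2\rceil$, Markov's inequality gives $\Pr(\min\pi_\pm\ge1/8)\le1/4$. The Bayes error $\mathbb E\min\pi_\pm$ is then at most $1/4$. This holds for every prior. By the finite minimax theorem, some randomized test with $n_0$ observations has error at most $1/4$ on every labeling.

A majority of $\lfloor n/n_0\rfloor$ independent runs has error at most $\exp(-\lfloor n/n_0\rfloor/8)$. Independent positions can be simulated from a uniform $n$-subset: draw their pattern of coincidences, and fill it with elements of the subset in random order. Finally, always returning the more likely answer makes the test deterministic and at most doubles its error. ∎

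**A good pool.** Give the unlabeled source points hidden labels drawn from $P$, and let $\mathbf y^*$ be the resulting labeling of the pool. Call the pool *good* if the following hold uniformly:

1. the pool error of each hypothesis is within $\eta/2$ of its source error;
2. the pool disagreement of each pair is within $\eta/2$ of its source disagreement;
3. $|\mathrm{sep}_U-\mathrm{sep}_P|\le\eta$.

Under (1), the pool is good with probability at least $1-\delta/3$. The first two properties follow from the VC inequality.

For the third, each term in the separation is $\sqrt F$, where $F=\sum c_{jl}h_jh_l\ge0$ and $\sum|c_{jl}|\le4$. Products of two halfspaces have VC dimension $O(d)$. These functions $F$ therefore have Rademacher complexity $O(\sqrt{d/M})$. Replacing $\sqrt F$ by $\sqrt{F+(\eta/12)^2}$ changes it by at most $\eta/12$ and gives an $O(1/\eta)$-Lipschitz function of $F$. Contraction and bounded differences (Bartlett and Mendelson, 2002) bound the uniform deviation of the latter by $C\eta^{-1}\sqrt{(d+\log(1/\delta))/M}\le\eta/6$.

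Condition on a good shuffled pool and on $\mathbf y^*$. The revealed positions remain a uniform $n$-subset. At $x=0$ every test has an empty alternative and is correct. For $x\ne0$, put $v=x/|x|$. Choose $\gamma=cr$ so that, by (2), $|w-w'|\le2\gamma$ implies $P(h_w\ne h_{w'})\le r/4$. We need two observations.

**(i) If $\mathbf y\in\mathcal Y_\sigma(x)$ and $h_w\in\tilde{\mathcal H}_\eta(\mathbf y)$, then $\sigma w\cdot v\ge\gamma$.** Otherwise the halfspace with normal $w-\sigma\gamma v$ labels $x$ by $-\sigma$. Its pool error is at most $\eta+r/4+\eta/2\le r/2$, contradicting the definition of $\mathcal Y_\sigma(x)$.

**(ii) If $x\notin\mathrm{DIS}_r$, then $\mathbf y^*\in\mathcal Y_{h^*(x)}(x)$.** Indeed, $h^*\in\tilde{\mathcal H}_\eta(\mathbf y^*)$ and $\tilde{\mathcal H}_{r/2}(\mathbf y^*)\subseteq\mathcal H_r$.

**Proof of Theorem 8.** Assign to each $\mathbf y\in\mathcal Y_\pm(x)$ the normal of any member of $\tilde{\mathcal H}_\eta(\mathbf y)$. By (i), Proposition 12(a), and the choice of $\eta$, all resulting pairs of ensembles satisfy $\mathrm{sep}_P\ge14\eta$. Hence $\mathrm{sep}_U\ge13\eta$.

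By Lemma 15 and (ii), every $x\notin\mathrm{DIS}_r$ satisfies
$$\Pr\big(\hat h(x)\ne h^*(x)\big)\le3\exp(-cn\eta^2)\le\epsilon\delta/3.$$
Integrate over $Q_X$ and use Markov's inequality. With conditional probability at least $1-\delta/3$, we have $Q(\hat h\ne h^*)\le Q(\mathrm{DIS}_r)+\epsilon$. Since $\mathrm{err}_Q(h^*)\le\lambda$, the theorem follows. ∎

**Proof of Theorem 14.** Assign to each $\mathbf y\in\mathcal Z_\sigma(x)$ the normal of a hypothesis witnessing its membership. Then $\sigma w\cdot v\le0$. By (i) and Proposition 12(b) in direction $\sigma v$, Lemma 15 applies to $T_\sigma$.

Call $x$ *faulty* if, for one of its two tests, $\mathbf y^*$ belongs to one alternative and the test names the other. As above, with conditional probability at least $1-\delta/3$, the faulty points have target mass at most $\epsilon/2$.

Let $x$ be non-faulty. If some $h\in\mathcal H_{\eta/2}$ has $h(x)=-\sigma$, then $\mathbf y^*\in\mathcal Z_\sigma(x)$, so $\check h(x)\ne\sigma$. Since $h^*\in\mathcal H_{\eta/2}$, the learner either returns $h^*(x)$ or abstains. It must abstain if $x\in\mathrm{DIS}_{\eta/2}$.

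If $x\notin\mathrm{DIS}_r$ and $\sigma=h^*(x)$, then $\mathbf y^*\in\mathcal Y_\sigma(x)\cap\mathcal Z_{-\sigma}(x)$ by (ii), so the learner does not abstain.

This proves both conclusions with $Q(A)$ in place of $Q_m(A)$ and with slack $\epsilon/2$. The set $A$ is independent of the target sample. Hoeffding's inequality gives $|Q_m(A)-Q(A)|\le\epsilon/2$ with probability at least $1-\delta/3$. ∎

## Appendix E. Proofs for the Examples

**Example 4.** In the coordinates $(z,\xi)$, the source is standard Gaussian, the normal is $\sigma e_d$, and the target point is still $e_d$. A halfspace mislabeling this point has source error at least $1/2$.

Draw $\sigma$ uniformly and $\beta\sim N(0,T^2I)$. Reveal the labels of all $M<d$ source points. The matrix $B$ with rows $z_i$ has full row rank almost surely. Given $B$, the $\xi_i$ and $\sigma$, the vector of last coordinates is Gaussian with mean $(\xi_i)_i$ and covariance $T^2BB^\top$. As $T\to\infty$, its total variation distance from the corresponding centered Gaussian tends to zero. The labels are uniform and independent of $(B,\sigma)$. Hence the laws of the data under $\sigma=\pm1$ merge in total variation. ∎

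**Example 5.** Put $\gamma=4r$ and $w^*=\sigma\gamma e_1+\sqrt{1-\gamma^2}\,e_j$, with $\sigma$ and $j\in\{2,\dots,d\}$ uniform. The target point is $e_1$. Mislabeling it costs source error at least $\gamma/\pi>r$.

Condition on $\sigma$, the labels, and the first column of the data matrix. Given $j$, only column $j$ has a changed law, and its likelihood ratio $L$ does not depend on $j$. The likelihood ratio of all remaining columns is therefore the average of $L$ over $d-1$ columns, which are independent under the reference law. It tends to $1$ in $L_1$ as $d\to\infty$.

In the limit, only the pairs $(x_{i1},y_i)$ are informative. They follow a probit model with slope $\sigma\gamma/\sqrt{1-\gamma^2}$. The Kullback–Leibler divergence between the two signs is $O(n\gamma^2)$. Pinsker's inequality proves the claim. ∎

**Example 6.** The median of $z_j$ is $-a$, where $a=1-\log2>0$. Let $w^*=\sigma(e_j,a)$ with $\sigma$ and $j$ uniform. The target point is $e_d$, with label $\sigma$.

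A hypothesis with normal $(w',b')$ that mislabels $e_d$ has $\sigma b'\le0$. If $w'\ne0$, it errs at $(z,1)$ whenever $\sigma w'\cdot z<0$ and $z_j>-a$. In a plane containing $w'$ and $e_j$, this event contains a half-disc of constant radius. By (F2), it has probability at least $c$. If $w'=0$, the source error is $1/2$. So $e_d\notin\mathrm{DIS}_r$ for a small constant $r$.

The labels are uniform and independent of $\sigma$, $j$, and the signs in $x=\pm(z,1)$. Condition on $\sigma$, the labels, and these signs. The averaging argument of Example 5 shows that the likelihood ratio of the matrix of $z$'s tends to $1$ in $L_1$. The two values of $\sigma$ are thus asymptotically indistinguishable. ∎

## References

- M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.
- F. Barthe and B. Klartag. Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.*, 2020.
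- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.
- D. Brillinger. A generalized linear model with "Gaussian" regressor variables. *A Festschrift for Erich L. Lehmann*, 1982.
- G. Chandrasekaran, A. Klivans, V. Kontonis, K. Stavropoulos and A. Vasilyan. Efficient discrepancy testing for learning with distribution shift. *NeurIPS*, 2024.
- S. Hanneke. Theory of disagreement-based active learning. *Found. Trends Mach. Learn.*, 2014.
- S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.
- S. Hanneke and S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189, 2024.
- W. Härdle and T. Stoker. Investigating smooth multiple regression by the method of average derivatives. *JASA*, 1989.
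- A. Kalavasis, I. Zadik and M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.
- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
- A. Klivans, P. Long and A. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *RANDOM*, 2009.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. *COLT*, 2009.
- B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
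- Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inf. Theory*, 2013.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- K. Stavropoulos. Multiaccuracy as an error benchmark for learning with distribution shift. arXiv:2611.19701, 2026.
- Y. Zhang, M. Long, J. Wang and M. I. Jordan. On localized discrepancy for domain adaptation. arXiv:2008.06242, 2020.
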